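# When can selection on observables be verified? A complete instrument-based test

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when observational data can verify that a treatment is unconfounded. The setting has finitely valued variables with a positive joint distribution, pre-treatment covariates, and an unknown acyclic causal graph with unobserved confounders. We assume faithfulness to Verma and moment constraints as well as to conditional independences. Selection on observables is verified if outcome and treatment are conditionally independent, or if a contrast from an explicit finite list vanishes on the outcome regression but not on the inverse propensity score. For models with strictly positive mechanisms this test is complete: when it fails, the same distribution arises from a faithful model in which selection on observables is false. The test can succeed when no conditional independence holds. We also show that one graphical condition, the existence of a testable instrument, governs the learning of control variables. With such an instrument, the distribution determines every valid control set. Without one, no control set can be certified and the Manski bounds are sharp.

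## 1 Introduction

Covariate adjustment rests on the selection-on-observables (SOO) assumption, which can sometimes be verified from data. Apfel, Hatamyar, Huber and Kueck (2024, henceforth AHHK) search the pre-treatment variables for one that predicts the treatment but, given the treatment and the other variables, does not predict the outcome. Under faithfulness, finding one establishes SOO. Finding none leaves three possibilities: SOO is false, it is true but undetectable, or another feature of the data would reveal it. Existing completeness results, starting with Entner et al. (2013), cannot separate the last two cases because they consider only conditional independences.

This paper gives the exact boundary when every feature of the observed distribution may be used. We keep the causal ordering of AHHK, assume finite supports and a positive distribution, and extend faithfulness beyond conditional independence. There are two contributions.

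(1) We give a test of SOO that needs no causal graph, based on pairs of scalar moments. It passes whenever the condition of AHHK holds, and also in graphs that imply no conditional independence. If the structural mechanisms are strictly positive, no other procedure can verify SOO where this test fails.

(2) We prove a dichotomy for learning control variables. If the true graph contains a *testable instrument*, the distribution reveals for every subset of covariates whether it is a valid control set. Otherwise no subset can be certified, and nothing can be learned about average effects beyond the bounds of Manski (1990).

The argument starts from one observation. Confounding shifts the outcome regression by a covariance divided by the propensity score. A restriction that holds for structural reasons must survive every change of the treatment mechanism. If it is sensitive to the propensity score, it therefore leaves no room for that covariance. The main work is to show that a testable instrument always supplies such a restriction, and that nothing can replace it.

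The results concern identification. Our sample procedures use exhaustive search and are consistent pointwise, not uniformly.

Section 2 states the assumptions, Section 3 the test and Section 4 the selection method. Section 5 gives examples and Section 6 concludes. The appendices contain a literature review, all proofs and an extension of the test to continuous variables.

## 2 Identifying assumptions and testable instruments

Let $D$ be the treatment, $Y$ a real outcome, $Q$ the set of covariates and $V=Q\cup\{D,Y\}$. Each variable has a finite support with at least two points.

A *model* consists of an acyclic directed mixed graph $G$ on $V$ and structural equations. Each variable $v$ is a function of its parents $\mathrm{pa}(v)$, private noise, and some members of a collection $U$ of independent unobservables. Two variables may share an unobservable only if they are *siblings*, that is, joined by an edge $\leftrightarrow$. The *kernel* $p_v$ is the law of $v$ given its parents and $U$. A model is *positive* if its kernels are bounded away from zero. Substituting $d$ into the outcome equation gives the potential outcome $Y(d)$.

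**Assumption 1 (Causal structure).** $Y$ has no children, and $D$ has no child other than possibly $Y$.

**Assumption 2 (Common support).** The law $P$ of $V$ is strictly positive.

Let $M(G)$ be the set of strictly positive laws generated by models with graph $G$. These laws obey conditional independences and further polynomial equations known as Verma constraints. Together the equations define the nested Markov model $N(G)$ (Richardson et al., 2023).

Fix a finite or countable family $\mathcal F$ of polynomials in the cell probabilities. It must contain the defining equations of all nested Markov models on $V$ and the numerators of the statistics (1) below. Our results hold for every such family.

**Assumption 3 (Faithfulness).** Every member of $\mathcal F$ that vanishes at $P$ vanishes on $M(G)$.

Assumption 3 implies ordinary faithfulness. It holds for Lebesgue-almost all parameters when each bidirected edge carries an unobservable with sufficiently many states (Appendix B). We call a model that generates $P$ and satisfies Assumptions 1–3 an *explanation* of $P$. Throughout, the true model is an explanation, with graph $G$.

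A set $X\subseteq Q$ is *valid* in $G$ if it m-separates $D$ and $Y$ once any edge $D\to Y$ is deleted. This back-door criterion implies $Y(d)\perp D\mid X$. In particular, $Q$ is valid exactly when no bidirected path joins $D$ and $Y$.

Call a set of variables *connected* if any two members are joined by a bidirected path inside it. Its *sinks* are the members with no child in it. For $A\subseteq V$, define

$$[A]=[A]_G=\text{the largest connected set containing }Y\text{ whose sinks lie in }A\cup\{Y\}.$$

This set exists because such sets are closed under unions. A variable $v\neq Y$ is *linked* to the outcome if $v\in[v]$ or $v\in\mathrm{pa}([\emptyset])$.

The *core* $R$ is the largest set containing $D$ and $Y$ in which every covariate has a child in $R$ and is joined to $D$ or $Y$ by a bidirected path inside $R$.

**Definition 1.** A variable $Z\ne Y$ is *relevant* if it is $D$, or a parent or sibling of a member of $R$. It is a *testable instrument* if it is relevant and not linked.

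The two conditions generalize the first stage and the exclusion restriction. The treatment itself can qualify only when the edge $D\to Y$ is absent.

## 3 Testing based on two moments

For a treatment level $d$, write
$$e(x)=P(D=d\mid Q=x),\qquad m(x)=E[Y\mid D=d,Q=x].$$

An *averaging scheme* transforms functions $\phi$ of the covariates as follows. Choose an ordering of $Q$. Start with all covariates active and with the weight $r(x)=P(Q=x)$. Then perform any sequence of steps of two kinds.

- *Average* an active covariate $v$. Replace $\phi$ by $\sum_{x_v}r\phi\big/\sum_{x_v}r$ and $r$ by $\sum_{x_v}r$, and deactivate $v$.
- *Fix* a nonempty set $F$ of active covariates. Factor $r$ into the conditionals of each active variable given its active predecessors, delete the factors of $F$, and deactivate $F$.

Denote the result by $K\phi$. A *contrast* is a map $\Delta\phi=K\phi(x)-K\phi(x')$ for two covariate values $x,x'$. There are finitely many contrasts, and they depend only on the law of $Q$. For each contrast and treatment level, set

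$$\theta=\Delta m,\qquad \rho=\Delta(1/e).\tag{1}$$

We say that $P$ *passes the test* if $Y\perp D\mid Q$, or if $\theta=0$ and $\rho\ne0$ for some contrast and level. With the empty scheme, the condition reads $m(x)=m(x')$ and $e(x)\ne e(x')$. It holds whenever the condition of AHHK does.

**Theorem 1.** *Under Assumptions 1–3, if $P$ passes the test, then $Q$ is valid.*

The researcher need not know whether the chosen scheme has a causal meaning. The next theorem says when a successful scheme exists.

**Theorem 2.** *Under Assumptions 1–3, if $Q$ is valid and $G$ has a testable instrument, then $P$ passes the test.*

Without a testable instrument, no other feature of $P$ helps. This includes inequality constraints.

**Theorem 3.** *Let Assumptions 1–3 hold and let $G$ have no testable instrument. For any laws $\nu_d$ on the support of $Y$, there is an explanation of $P$ whose graph contains $D\leftrightarrow Y$ and in which each $Y(d)$ has law $\nu_d$ given $Q$ and $D\neq d$. Hence no control set can be certified. Across explanations, the means $E[Y(d)]$ range independently over the intervals*

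$$E[Y1\{D=d\}]+P(D\ne d)\,[y_{\min},y_{\max}].\tag{2}$$

**Corollary 1 (Completeness).** *Let Assumptions 1–3 hold and let the true model be positive. The following are equivalent.*

*(a) $P$ passes the test.*

*(b) $Q$ is valid and $G$ has a testable instrument.*

*(c) In every explanation of $P$, $Y(d)\perp D\mid Q$ for all $d$.*

*If $G$ contains $D\to Y$, they are also equivalent to:*

*(d) All explanations of $P$ agree on $E[Y(d)\mid Q]$ for all $d$.*

As in AHHK, take failure of SOO as the null hypothesis. If $P$ in Corollary 1 fails our test, some model in the null generates $P$. Any procedure with pointwise asymptotic level $\alpha$ then verifies SOO at $P$ with limiting probability at most $\alpha$.

## 4 Selection method

### 4.1 Learning all valid control sets

A subset of $Q$ may be valid when $Q$ is not. Testable instruments also decide whether such subsets can be learned.

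**Theorem 4.** *Let Assumptions 1–3 hold and let $G$ have a testable instrument. Then the graph of every explanation of $P$*

*(a) has a testable instrument,*

*(b) contains $D\to Y$ if and only if $G$ does, and*

*(c) has exactly the same valid sets as $G$.*

*Moreover, if $p_*$ is the smallest cell probability of $P$, every explanation places $E[Y(d)]$ at least $p_*^3(y_{\max}-y_{\min})$ away from both ends of (2).*

Thus one instrument settles the validity of all $2^{|Q|}$ candidate control sets, in both directions. Together with Theorem 3, this shows that the bounds (2) can be improved exactly when a testable instrument exists.

### 4.2 Identification test and selection in a sample

Let $\hat P$ be the empirical law of $n$ independent observations and $\tau_n=n^{-1/4}$. The sample test passes if $\hat P$ is positive and one of the following holds: $\max|\hat P(y\mid d,x)-\hat P(y\mid x)|\le\tau_n$, or some plug-in pair satisfies $|\hat\theta|\le\tau_n<|\hat\rho|$.

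To select controls, consider the graphs $H$ that obey Assumption 1 and for which $N(H)$ lies within distance $\tau_n$ of $\hat P$. Let $\hat G$ be one that minimizes $\dim N(H)$. If $\hat G$ has a testable instrument, report its valid sets. Otherwise report the estimated bounds (2).

**Theorem 5.** *Under Assumptions 1–3, the following hold with probability tending to one. The sample test agrees with the population test. The graph $\hat G$ has a testable instrument exactly when $G$ does, and in that case it has the same valid sets as $G$.*

If a reported set is chosen by a fixed rule, the adjusted estimator therefore has the same limit law as if that set were known.

## 5 Examples

All graphs in this section contain $D\to Y$.

**Example 1 (No conditional independence).** Take $Z\to W\to D$, $Z\to D$ and $W\leftrightarrow Y$. For instance, $Z$ may be an encouragement and $W$ a later pre-treatment measurement that shares a hidden cause with the outcome. The core is $\{W,D,Y\}$, $Z$ is a testable instrument, and the only valid set is $\{Z,W\}$. The graph implies no conditional independence, so methods based on such independences cannot verify SOO. Averaging $W$ gives

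$$Km(z)=\sum_wP(w\mid z)\,E[Y\mid d,w,z],$$

which does not depend on $z$.

For a numerical case, let $Z$ and $U$ be fair signs and $W=\pm1$. Set $P(w\mid z,u)=(4+wz+wu)/8$, $e=(4+2w+z)/8$ and $E[Y(d)\mid U]=5/8+U/4$. Then $m=5/8+w/(16+4wz)$ depends on both covariates, while $Km=5/8$. The function $K(1/e)$ equals $12/7$ at $z=1$ and $28/5$ at $z=-1$. Hence $\theta=0\neq\rho$.

**Example 2 (Refuting SOO).** Replace $W\to D$ by $W\leftrightarrow D$. Again $Z$ is a testable instrument, but now the valid sets are $\emptyset$ and $\{Z\}$. By Theorem 4, the data show that $W$ must be left out.

**Example 3 (An instrument outside every valid set).** Take $W_1\to W_2\to Z\leftrightarrow D$ and $D\leftrightarrow W_1\leftrightarrow Y$. Only the empty set is valid, and no covariate is independent of $Y$ given $D$. Yet $Z$ is a testable instrument, so the data certify the unadjusted comparison.

**Example 4 (A classical instrument need not be testable).** With $Z\to D$ and $D\leftrightarrow Y$, we have $[\emptyset]=\{D,Y\}$, so $Z$ is linked. The data cannot exclude an edge $Z\to Y$, and Theorem 3 applies.

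## 6 Conclusion

For finitely valued variables under Assumptions 1–3, control variables can be learned exactly when a valid set and a testable instrument exist. For positive models, the test of Section 3 verifies SOO given all covariates whenever any method can. We have not addressed computational efficiency or finite-sample performance. Nor do we characterize point identification of the average effect when a testable instrument exists but no control set is valid.

## Appendix A: Literature review

De Luna and Johansson (2014) test SOO given a valid instrument. Huber and Kueck (2022) test both assumptions jointly, and AHHK learn the instrument from the data. The joint tests give sufficient conditions for SOO. Corollary 1 gives a condition that is also necessary for verifying it.

Closest to Theorems 3 and 4 are Entner et al. (2013), whose covariate selection rules are complete relative to conditional independence information. Perković et al. (2018), Jaber et al. (2019) and Liu et al. (2026) obtain broader completeness results from the same information, building on the visible edges of Zhang (2008). A testable instrument takes over the role of visibility when all equality constraints are available. Example 1 shows that it applies where visibility fails, at the price of a stronger faithfulness assumption.

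The constraint in Example 1 is due to Robins (1986) and Verma and Pearl (1990). That such constraints distinguish particular small graphs is known (Shpitser et al., 2012; Evans, 2020), and Bhattacharya and Nabi (2022) use one to verify the front-door model. Our results cover any number of covariates and include the converse.

Several tools are borrowed. Averaging and fixing come from Robins (1986) and Tian and Pearl (2002). Being linked is the dense connectivity of Shpitser et al. (2018), applied to $Y$. The sign constructions on spanning trees follow Evans (2018, 2021), and the reassignment of unobserved potential outcomes follows Manski (1990). Selecting a small nested model that fits is the approach of Shpitser et al. (2012). For the obstacles to uniform inference under faithfulness, see Robins et al. (2003).

## Appendix B: Preliminaries

The *districts* of a set are its maximal connected subsets. Let $\tilde G$ be $G$ with $D\to Y$ and $D\leftrightarrow Y$ added, so that $R=[\emptyset]_{\tilde G}$. Let $\mathcal A(G)$ consist of the sets $A$ for which some connected set $C$, called a *witness*, satisfies
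$$\mathrm{sinks}(C)\subseteq A\subseteq C\cup\mathrm{pa}(C).$$
A variable $v$ is linked exactly when $\{v,Y\}\in\mathcal A(G)$. In particular, all parents and siblings of $[\emptyset]$ other than $Y$ are linked.

We use three published results.

- **(N1)** $N(G)$ is the set of positive laws satisfying finitely many polynomial equations. It is a manifold with a polynomial parameterization (Evans and Richardson, 2019).
- **(N2)** $M(G)\subseteq N(G)$, and both sets have the same Zariski closure. This also holds with one unobservable per bidirected edge (Evans, 2018).
- **(N3)** The tangent space of $N(G)$ at the uniform law is the direct sum of the interaction spaces of the sets in $\mathcal A(G)$ (Evans, 2018, Sections 3 and 5).

By (N1), the closure of $N(G)$ is irreducible, so an inclusion of nested models of equal dimension is an equality. Write $G\equiv G'$ if $N(G)=N(G')$. By (N3), equivalent graphs have the same $\mathcal A$, and a supergraph of $G$ with the same $\mathcal A$ is equivalent to $G$.

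By (N2), rational identities extend from $M(G)$ to $N(G)$. Assumption 3 therefore gives

$$P\in N(H)\ \Longrightarrow\ N(G)\subseteq N(H).\tag{3}$$

Hence all explanations of $P$ have equivalent graphs.

Positive models with finitely valued unobservables approximate all others. As their supports grow, their Zariski closures form an increasing chain of irreducible varieties, which stabilizes. Let $\Theta(G)$ be the parameter set at such a support size, a product of open simplices. A rational function that is not identically zero on $N(G)$ is then nonzero on a dense open subset of $\Theta(G)$ of full measure. This also shows that Assumption 3 holds almost everywhere.

**Binary variables.** Choose a surjection from each support onto $\{\pm1\}$, and *lift* a binary law or model by spreading mass uniformly over preimages. Marginalization and conditioning commute with lifting, and $N(H)$ is defined recursively through these operations. So a binary law is nested Markov for $H$ exactly when its lift is. In particular, equivalence on the given supports implies equivalence for binary variables.

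**Kernels.** For $T\subseteq V$ put $q_T=E_U\prod_{v\in T}p_v$. This function depends only on $x_{T\cup\mathrm{pa}(T)}$ and factors over the districts of $T$. If $v$ is a sink of $T$, then $\sum_{x_v}q_T=q_{T\setminus v}$. It follows that, for a topological ordering, fixing a union $F$ of districts of $T$ turns $q_T$ into $q_{T\setminus F}$ (Tian and Pearl, 2002).

**Tree perturbations.** Let $C$ be connected. Put independent fair signs on the edges of a bidirected spanning tree of $C$, and let $\xi_v$ be the product of the signs at $v$. For $v\in C$, replace $p_v$ by $p_v+\xi_vh_v$, where $h_v$ has the same arguments as $p_v$, sums to zero over $x_v$, and satisfies $|h_v|<p_v$. The graph is unchanged. A product of the $\xi_v$ over a nonempty proper subset of $C$ has mean zero, while the full product is one. Hence $q_T$ is unchanged unless $C\subseteq T$, in which case it gains the term

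$$E_U\Big[\prod_{v\in C}h_v\prod_{v\in T\setminus C}p_v\Big].\tag{4}$$

**Lemma 1.** *Let $G_1$ be a supergraph of $G$ obeying Assumption 1, let $S=[\emptyset]_{G_1}$, and let $v\notin S$ be linked in $G$. If $v$ is a parent of $S$ in $G_1$, then $v\in\mathrm{pa}_G([\emptyset]_G)$. If $v$ is a sibling of $S$ in $G_1$, then $v\in[v]_G$.*

*Proof.* Note that $[\emptyset]_G\subseteq S$. If the first claim failed, then $v\in[v]_G$, and $S\cup[v]_G$ would be connected with $Y$ as its only sink in $G_1$. If the second failed, the same would hold for $S\cup\{v\}$. Both contradict the maximality of $S$. ∎

Write $g=em=E[Y1\{D=d\}\mid Q]$, and let $e_0$ be the reciprocal of the number of treatment levels.

**Lemma 2.** *Take a positive model with a bidirected path from $D$ to $Y$ whose interior is $I$. For $v\in I$, let $\chi_v$ be a nowhere zero function of $x_v$ with sum zero. For $v\in I\cup\{D\}$, let $a_v$ be a function of the parents of $v$. Define*

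$$\kappa=a_D\prod_{v\in I}\chi_va_v\cdot\frac{q_{Q\setminus I}}{q_Q},\qquad e_{t,s}=e_0+t(e-e_0)+s\kappa.\tag{5}$$

*For $t\in[0,1]$ and small $|s|$, there are two positive models with the original graph and covariate law, both with propensity score $e_{t,s}$, whose functions $g$ differ by a nonzero multiple of $\kappa$.*

*Proof.* Mixing $p_D$ with the uniform kernel gives $e_{t,0}$. Choose $\chi_D$ and $\chi_Y$ with sum zero, $\chi_D(d)=1$ and $\sum_yy\chi_Y(y)=1$, and put $a_Y=1$. Perturb the path without $Y$, taking each $h_v$ to be a small multiple of $\chi_va_v$. By (4), this preserves the law of $Q$ and adds $s\kappa$ to the propensity score, which gives the first model. Now perturb the whole path in the same way with fresh signs. This preserves the law of $(Q,D)$ and adds a nonzero multiple of $\kappa$ to $g$. ∎

## Appendix C: Proof of Theorem 1

If $Y\perp D\mid Q$, ordinary faithfulness makes $Q$ valid. Otherwise $\theta=0\ne\rho$ for some contrast, and Assumption 3 makes $\theta$ vanish on $M(G)$.

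Suppose $Q$ is not valid, so that a bidirected path joins $D$ and $Y$. Apply Lemma 2, with all $a_v=1$, to any positive model with graph $G$. Then $\kappa$ is nowhere zero. The contrast depends only on the covariate law, so subtracting the values of $\theta$ in the two models gives
$$\Delta(\kappa/e_{t,s})=0.$$
Expanding in powers of $t$ and $s$ yields $\Delta\big(\kappa(e-e_0)^i\kappa^j\big)=0$ for all $i,j\ge0$. Thus $\Delta(\kappa F(e,\kappa))=0$ for every polynomial $F$. Choose $F$ equal to $1/(e\kappa)$ on the finite range of $(e,\kappa)$ to obtain $\rho=0$.

This holds for every positive model, and by continuity on all of $M(G)$. It contradicts $\rho\ne0$ at $P$. ∎

## Appendix D: Proof of Theorem 2

We prove a lemma that also serves for Theorem 4. Consider the following condition.

**(H)** $G$ contains $D\to Y$, the set $A\subseteq Q$ contains a testable instrument $Z$, and $T=[A]_{\tilde G}$ is not connected in $G$.

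Under (H), $T$ has two districts in $G$, namely $C_D\ni D$ and $C_Y\ni Y$. Put $J=(C_D\cup\mathrm{pa}(C_D))\setminus\{D\}$.

To *prune* an active set towards a target, repeatedly remove a covariate outside the target that has no active child, or remove the districts not containing $Y$. No member of $[\text{target}]$ is ever removed, so pruning a superset of it ends exactly there. With a topological ordering, the removals define averaging and fixing steps on the covariates. When $S$ is active, the weight is $r=q_{S\cap Q}$.

First prune $V$ towards $A$ in $\tilde G$, reaching $T$. Let $\Omega$ be the composition of these averages. Next fix $C_D$ and prune $C_Y$ towards $\{Z\}$ in $G$, reaching $[Z]=[\emptyset]$. Let $K$ be the composition of these later averages. Both operators depend only on the law of $Q$.

**Lemma 3.** *Assume (H).*

*(a) On $N(G)$, $\Omega e$ depends only on $x_J$, and $K(\Omega g/\Omega e)$ does not depend on $x_Z$.*

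*For variables with values $\pm1$ and $d=1$:*

*(b) At some law in $M(G)$, $\Omega e$ is injective in $x_J$. Whenever it is injective, the functions $1/\Omega e_{t,0}$, $t\in[0,1]$, span all functions of $x_J$.*

*(c) For each value $j$, there is a law in $M(G)$ at which $K1\{x_J=j\}$ depends on $x_Z$.*

*Proof of (a).* In the first phase, consider $q_{S\setminus Y}/q_{S\cap Q}$ and $\sum_yy\,q_S/q_{S\cap Q}$ at $x_D=d$. They start as $e$ and $g$. An averaging step averages them, and a fixing step leaves them unchanged. Since $q_T=q_{C_D}q_{C_Y}$,

$$\Omega e=\frac{q_{C_D}}{q_{C_D\setminus D}},\qquad \frac{\Omega g}{\Omega e}=\frac{\sum_yy\,q_{C_Y}}{q_{C_Y\setminus Y}}.\tag{6}$$

In the same way, $K$ turns the last ratio into its analogue for $[\emptyset]$. That ratio depends only on $\mathrm{pa}([\emptyset])$, which excludes $Z$. By (N2), the claims extend from $M(G)$ to $N(G)$.

*Proof of (b).* Start from independent variables with means $\mu_v$, where $\mu_D=0$. Assign each $w\in J\setminus C_D$ to one child in $C_D$. Perturb $C_D$ with
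$$h_v=\epsilon\,p_v\,(x_v-\mu_v)\prod_{w\text{ assigned to }v}(x_w-\mu_w).$$
By (4) and (6), $2\Omega e=1+\epsilon^{|C_D|}\prod_{v\in J}(x_v-\mu_v)$. This is injective if the ratios $(1+\mu_v)/(1-\mu_v)$, $v\in J$, are distinct primes.

For the second claim, let $\delta_j$ be the distinct values of $\Omega e-e_0$. If $\sum_jc_j/(e_0+t\delta_j)=0$ for all $t$, then $\sum_jc_j\delta_j^k=0$ for all $k\geq 0$. Hence all $c_j$ vanish.

*Proof of (c).* It suffices to find one law and one function $\phi$ of $x_J$ for which $K\phi$ depends on $x_Z$. Some indicator then has this property, and relabelling the values of the variables gives all the others. If $Z\in J$, take $\phi=x_Z$, since $Z$ is never averaged.

Suppose $Z\notin J$, and put $C=[J\cup\{Z\}]_G$. The set $C\cup T$ is connected in $\tilde G$ with sinks in $A\cup\{Y\}$, so $C\subseteq C_Y$. The core splits into districts $R_D\subseteq C_D$ and $R_Y\subseteq C_Y$. The sinks of $R_Y$ other than $Y$ are parents of $R_D$, so $R_Y\subseteq C$. If $Z$ were a parent or sibling of $R_D$, it would lie in $J$. It is therefore a parent or sibling of $R_Y$, which gives $Z\in C\cup\mathrm{pa}(C)$.

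For each $w\in C\setminus(J\cup\{Z,Y\})$, choose a child $c(w)\in C$. If $Z\notin C$, also choose a child $c(Z)\in C$. This child is not $Y$, because $Z$ is not linked. For each district $E$ of $C\setminus\{Y\}$, put
$$\pi_E=\prod_{v\in E}x_v\prod_{w:\,c(w)\in E}x_w.$$
Cancelling squares gives

$$\prod_E\pi_E=x_Z\,\phi\prod_{w:\,c(w)=Y}x_w,\qquad\text{where }\phi=\prod_{v\in C\cap J}x_v.\tag{7}$$

Start from uniform kernels and perturb each $E$ with $h_v=\frac12\beta^{1/|E|}x_v\prod_{c(w)=v}x_w$, where $0<\beta<1$. Then for $S\subseteq Q$,
$$q_S=2^{-|S|}\prod_{E\subseteq S}(1+\beta\pi_E).$$
The value $K\phi(x)$ is the mean of $\phi$ when we start at $x$ and redraw the averaged variables, in reverse order, with their averaging weights.

Each $E$ remains active until one of its members is averaged, because it is attached to $Y$. Let $v$ be the first such member. It has no active child, so its averaging weight is $(1+\beta\pi_E)/2$. Redrawing $v$ thus makes $\pi_E=1$ with probability $(1+\beta)/2$. Variables redrawn afterwards were averaged while $E$ was intact. They are neither members nor parents of $E$, so they leave $\pi_E$ unchanged.

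If no member of $E$ is averaged, then $E\subseteq[\emptyset]$ and $\pi_E$ involves only $\mathrm{pa}([\emptyset])$. So does the last product in (7). These variables are never averaged and do not include $Z$. As $\beta\to1$, (7) shows that $K\phi$ tends to $x_Z$ times a sign that does not depend on $x_Z$. This proves (c). ∎

*Proof of Theorem 2.* If $D\to Y$ is absent, validity gives $Y\perp D\mid Q$. Otherwise (H) holds with $A=Q$, and $\Omega$ is the identity. By Lemma 3(a), $\theta=0$ for every contrast built from $K$ and two values differing only in $Z$.

For binary variables, the properties in (b) and (c) hold together on a dense subset of $\Theta(G)$. At such a parameter, $K(1/e_{t,0})$ depends on $x_Z$ for some $t$. Lifting this model shows that one of these contrasts has $\rho\not\equiv0$ on $M(G)$. Assumption 3 gives $\rho\neq0$ at $P$. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

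*Proof of Theorem 3.* Obtain $G^*$ from $\tilde G$ by making every parent of $D$ a parent of $Y$, and every covariate sibling of $D$ a sibling of $Y$. We show that $\mathcal A(G^*)\subseteq\mathcal A(G)$, which gives $G^*\equiv G$.

Only sets $A\ni Y$ need attention. Add $R$ to a witness for $A$ in $G^*$. The result $\tilde C$ is a witness in $\tilde G$, because each extra edge of $G^*$ into $Y$ can be replaced by an edge into $D\in R$. Let $W$ consist of the relevant members of $A$ and the siblings of $R$ in $\tilde C\setminus R$. We claim that
$$C=(\tilde C\setminus R)\cup[W]_G$$
is a witness in $G$. Recall that every relevant variable is linked.

*$C$ is connected.* Each district of $\tilde C\setminus R$ contains a sibling $v$ of $R$. Lemma 1 with $G_1=\tilde G$ gives $v\in[v]\subseteq[W]$.

*$A\subseteq C\cup\mathrm{pa}(C)$.* A member of $A\setminus\{Y\}$ that is neither a member nor a parent of $\tilde C\setminus R$ is relevant. It is therefore linked and lies in $[W]\cup\mathrm{pa}([W])$.

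*The sinks of $C$ lie in $A$.* A sink $w\notin A$ would belong to $\tilde C\setminus R$. It has a child in $\tilde C$, which must lie in $R$. Lemma 1 then makes $w$ a parent of $[\emptyset]\subseteq C$, a contradiction.

Now give the outcome equation access to all inputs of the treatment equation, including its noise. The graph $G^*$ allows this, and the outcome equation can then compute the treatment $D^\circ$ that the unit would naturally receive. Keep the old $Y(d)$ when $d=D^\circ$, and otherwise draw it from $\nu_d$. The observed law is still $P$. The new model is faithful, since any polynomial vanishing on $M(G)$ vanishes on $N(G)=N(G^*)$.

Varying $\nu_d$ gives (2). If $\nu_d$ is a point mass, Assumption 2 shows that $Y(d)\perp D\mid X$ fails for every $X$. ∎

*Proof of Corollary 1.* Theorem 2 gives (b)⇒(a). Theorem 1, applied to each explanation, gives (a)⇒(c), and (c)⇒(d) is immediate. Without a testable instrument, Theorem 3 refutes (c) and (d).

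It remains to treat an invalid $Q$. If $D\to Y$ is absent, then $Y(d)=Y$ and faithfulness refutes (c). Otherwise take a bidirected path from $D$ to $Y$ with interior $I$. Use the notation of Lemma 2 with $a_v=1$, and choose $d'\neq d$. Apply two perturbations, both with $h_v=\epsilon\chi_v$ on $I$:

- On $I\cup\{Y\}$, take $h_Y=-\epsilon^21\{x_D=d\}\chi_Y$.
- On the whole path, take $h_Y=\epsilon1\{x_D=d\}\chi_Y$ and $h_D=\epsilon\,p_D(d\mid\cdot)\,(1\{x_D=d\}-1\{x_D=d'\})$.

By (4), their effects on $P$ cancel. The law of $(Q,Y(d))$ is $q_{V\setminus D}$ at $x_D=d$, and only the first perturbation affects it. Thus $E[Y(d)\mid Q]$ changes by $-\epsilon^{|I|+2}\kappa\ne0$. This refutes (d), and hence (c). ∎

## Appendix F: Proof of Theorem 4

Let $G'\equiv G$. Claims (a)–(c) concern graphs only, so we prove them with binary variables.

**Lemma 4.** *Let $G$ satisfy (H) and let $G'\equiv G$. For every parameter in $\Theta(G')$ and every function $\kappa$ of the form (5) in $G'$, we have $\Omega\kappa=0$.*

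*Proof.* All laws in Lemma 2 lie in $N(G)$. By Lemma 3(a), $\Omega\kappa$ depends only on $x_J$, and $K(\Omega\kappa/\Omega e_{t,0})$ does not depend on $x_Z$. The properties in Lemma 3(b) and (c) hold together on a dense subset of $\Theta(G')$. There, (b) shows that $\Omega\kappa(j)\,K1\{x_J=j\}$ does not depend on $x_Z$, and (c) forces $\Omega\kappa(j)=0$. Continuity extends this to all parameters. ∎

**Step 1: adding parents of the outcome.** Obtain $G^+$ from $G$ by adding the edges $v\to Y$ of $G'$. We claim that $G^+\equiv G$.

If $v$ is a parent of $Y$ in $G'$, adding or deleting $v$ preserves membership in $\mathcal A(G')=\mathcal A(G)$ for sets containing $Y$. Let $C$ witness $A\ni Y$ in $G^+$. Add to $A$ the new parents inside $C$, and delete those outside $C$. Then $C$ witnesses the resulting set in $G$. Hence $A\in\mathcal A(G)$, which proves the claim.

Put $S=[\emptyset]_{G^+}$. If $D\in S$, then $S\cup R$ is connected in $G^+$ with only sink $Y$, so $R\subseteq S$. Every relevant variable would then be linked in $G^+$, and hence in $G$. Therefore

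$$D\notin S.\tag{8}$$

Suppose $G$ contains $D\to Y$ and $Z$ is a testable instrument. Then (H) holds with $A=\{Z\}$. Otherwise $D\in[Z]_{\tilde G}\subseteq[Z]_G=[\emptyset]_G\subseteq S$.

**Step 2: claims (a) and (b).** Suppose $G'$ contains $D\to Y$ and $G$ does not. Then $D$ is linked in $G$, so $D\in[D]_G\subseteq S$, contradicting (8). Thus $G$ contains the edge whenever an equivalent graph does.

If $G'$ had no testable instrument, Appendix E would give an equivalent graph with both $D\to Y$ and $D\leftrightarrow Y$. Then $G$ would contain $D\to Y$. Lemma 4, applied to the one-edge path with $\kappa=1$, would give $1=0$. This proves (a), and (b) follows by symmetry.

If both graphs lack the edge, $X$ is valid exactly when $D\perp Y\mid X$ throughout $N(G)$, by completeness of m-separation (Meek, 1995). This gives (c) in that case. From now on, both graphs contain $D\to Y$.

**Step 3: closed sets.** Call $B\subseteq Q$ *closed* if $B\cup\{D,Y\}$ contains the parents of all its members. Let $\mathrm{cl}(X)$ be the smallest closed superset of $X$. The augmentation criterion for m-separation (Richardson, 2003) gives two facts. A closed set is valid exactly when it contains the interior of no bidirected path from $D$ to $Y$. If $X$ is valid, so is $\mathrm{cl}(X)$.

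Let $B$ be closed and valid in $G$. We show that $B^+=(B\cup S)\setminus\{Y\}$ is closed and valid in $G^+$. Parents and siblings of $S$ outside $S$ are linked in $G^+$, and hence in $G$. By Lemma 1, these parents lie in $\mathrm{pa}_G([\emptyset]_G)\subseteq B\cup\{D\}$. So $B^+$ is closed.

Suppose a bidirected path from $D$ to $Y$ has its interior in $B^+$. Let $v$ be the vertex just before it first enters $S$. Lemma 1 gives $v\in[v]_G\subseteq B\cup\{D,Y\}$. This joins $D$ to $Y$ through $B$, a contradiction.

**Step 4: passing to the other graph.** Suppose that $G$ and $G'$ have the same parents of $Y$, and let $B$ be closed and valid in $G$. We show that $B'=\mathrm{cl}_{G'}(B)$ is valid in $G'$.

Let $C_B$ be the district of $D$ within $B\cup\{D\}$ in $G$. We first choose $A$ so that (H) holds and $C_B\subseteq C_D$. If $B$ contains a testable instrument, take $A=B$. Otherwise take $A=\{Z\}$ for any testable instrument $Z$. In that case $C_B=R_D\subseteq C_D$. If not, $C_B\setminus R$ would contain a sibling $v$ of $R$. This $v$ would be linked, and Lemma 1 would give $v\in[v]\subseteq B\cup\{D,Y\}$, contradicting validity.

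Sum $q_{C_D}$ and $q_{C_D\setminus D}$ over the covariates in $C_D\setminus B$. Since $B$ is closed and $C_B\subseteq C_D$, the ratio of the sums is $q_{C_B}/q_{C_B\setminus D}=E[e\mid B]$. By (6), $E[e\mid B]$ is therefore an average of $\Omega e$, with weights determined by the law of $Q$. This identity holds throughout $N(G)$. Applying it to $e$ and $e+s\kappa$, and using Lemma 4, gives

$$E[\kappa\mid B]=0\tag{9}$$

for every function (5) in $G'$ and every parameter in $\Theta(G')$.

Suppose $G'$ has a bidirected path from $D$ to $Y$ with interior $I\subseteq B'$. For each $w\in B'\setminus B$, choose a child $c(w)\in B'\cup\{D\}$ in $G'$. Put $a_v=\prod_{c(w)=v}x_w$ and $\chi_v=x_v$. Take $p_v=\frac12(1+\frac12x_va_v)$ on $B'$ and uniform kernels elsewhere. Then

$$E\Big[\kappa\prod_{v\in B}x_v\Big]=\sum_x a_D\prod_{v\in B}x_v\prod_{v\in I}x_va_v\prod_{v\in Q\setminus I}p_v.$$

Expand the last product. Each term is a positive multiple of a monomial, whose sum over $x$ is nonnegative. The term containing $x_va_v$ for all $v\in B'$ is constant, because every variable in it occurs twice. So the total is positive, contradicting (9).

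**Step 5: claim (c).** Let $X$ be valid in $G$. Give each graph the other's parents of $Y$. By Steps 1 and 2, the enlarged graphs are equivalent and have testable instruments. By Step 3, some superset of $X$ is closed and valid in the first. By Step 4, a further superset is closed and valid in the second.

Apply Step 4 alternately in both directions until the set stops growing. The result is a set $B\supseteq X$ that is valid in both enlarged graphs, and hence in $G$ and $G'$. In every model with either graph,
$$P(Y(d)=y,D=d',B=b)=P(d',b)\,P(y\mid d,b).$$
So $Y(d)\perp D\mid X$ is the same rational condition on the observed law for both graphs. It holds on $M(G)$, hence on $N(G)=N(G')$. If $X$ were invalid in $G'$, completeness of m-separation would give a model with graph $G'$, in which $Y$ ignores $D$, that violates it. Thus $X$ is valid in $G'$, and symmetry proves (c).

**Step 6: the bounds.** Return to the original supports, and take any explanation, any $y$ and any $d'\neq d$. We show that $P(D=d',Y(d)=y)\ge p_*^3$. This is clear if $D\to Y$ is absent.

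Otherwise use the operator $\Omega$ of the explanation's graph with $A=\{Z\}$. Apply (6) to the outcomes $1\{Y=y\}$ and $1\{Y(d)=y\}$. This gives

$$\frac{\Omega P(D=d',Y(d)=y\mid Q)}{\Omega P(D=d'\mid Q)}=\frac{\Omega P(D=d,Y=y\mid Q)}{\Omega P(D=d\mid Q)}\ge p_*.$$

The left denominator is at least $p_*$, and $\Omega$ is an average. So $P(D=d',Y(d)=y\mid Q=x)\ge p_*^2$ for some $x$, and $P(Q=x)\geq p_*$. Taking $y=y_{\min}$ and $y=y_{\max}$ completes the proof. ∎

## Appendix G: Proof of Theorem 5

The finitely many test statistics are smooth at $P$, and $\hat P-P=O_p(n^{-1/2})$. With probability tending to one, each estimate is therefore at most $\tau_n$ in absolute value exactly when its population value is zero.

Each $N(H)$ is closed within the positive simplex. Hence, with probability tending to one, the graphs considered are exactly those with $P\in N(H)$. They include $G$, and by (3) their models contain $N(G)$. Those of least dimension are thus equivalent to $G$. Steps 1–5 of Appendix F, applied to whichever of $G$ and $\hat G$ has a testable instrument, give the result. ∎

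## Appendix H: Extension to continuous variables

Let each covariate and the outcome take values in a finite set or in $[0,1]$, while $D$ remains finite. Fix a graph obeying Assumption 1 and finitely many uniform unobservables that cover its bidirected edges. Let the kernels be densities bounded away from zero and infinity, with the $L^\infty$ topology.

Split the range of each covariate into two cells of positive measure. Define averaging schemes with integrals, and let a contrast compare the unweighted means of $K\phi$ over two product cells. The list of contrasts is again finite.

**Proposition 1.** *Outside a closed nowhere dense set of kernels, the following hold.*

*(a) If $\theta=0\neq\rho$ for some contrast and level, then $Q$ is valid.*

*(b) If $Q$ is valid, $D\to Y$ is present and a testable instrument exists, then $\theta=0\neq\rho$ for some contrast and level.*

*Proof.* The parameter set is convex and open in a closed affine subspace of a Banach space. Each $\theta$ and $\rho$ is built from products, reciprocals and partial integrals, so it is real analytic. It either vanishes identically or has a closed nowhere dense zero set. Remove the finitely many zero sets of the second kind. This replaces Assumption 3.

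For (a), follow Appendix C with each covariate's $\chi_v$ constant on its cells. A uniform unobservable can carry the extra signs. The functions $e$ and $\kappa$ are bounded, and bounded away from zero. By the Stone–Weierstrass theorem, $1/(e\kappa)$ is a uniform limit of polynomials in $(e,\kappa)$, which suffices because $\Delta$ is bounded.

For (b), identity (6) and its consequence $\theta=0$ hold with integrals. Lifting the binary model of Appendix D along the cells shows that $\rho\not\equiv0$. ∎

We do not claim the impossibility results of Theorem 3 and Corollary 1 for continuous variables.
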